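\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\veps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ind}[1]{^{(#1)}}
\newcommand{\vox}{\texttt{VoX}}
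\newcommand{\alg}{\texttt{VoX+}}
\newcommand{\psdp}{\texttt{PSDP}}
\newcommand{\spanner}{\texttt{Spanner}}
\newcommand{\replearn}{\texttt{RepLearn}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of Efficient Model-Free Exploration\\ in Low-Rank MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To explore a Low-Rank MDP with unknown features, an agent must learn a
representation from data that the representation itself helps to collect.
\citet{mbfr} state that their oracle-efficient, model-free algorithm \vox{}
finds a $(\frac1{8Ad},\veps)$-policy cover in
$\Ot(A^2d^{13}H^6(d+\log(|\Phi|/\delta))/\veps^2)$ episodes, with no
reachability assumption. We give a short, self-contained proof of this
guarantee, with $3Ad$ in place of $8Ad$ and $d^{12}$ in place of $d^{13}$, for
a corrected form of the algorithm that uses the same oracles. Some correction
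is necessary: we give a tabular example on which \vox{}, as printed, fails.
Ours moves the barycentric spanner computation inside the representation
learning loop. The proof needs no extended MDP, no truncated policy class, and
no inductive coverage hypothesis. It rests on a stopping rule for trajectories
and on one determinant argument, used three times.
\end{abstract}

\tableofcontents

\section{Introduction}

A common way to explore a large state space is to build, one layer at a time,
a small set of policies that visits each state nearly as often as any policy
can. Such a \emph{policy cover} supplies the data from which the next cover is
learned. When some states are hard to reach and the representation is unknown,
an analysis of this scheme has to answer two questions:
\begin{enumerate}
\item Each cover neglects some rare states. Why do these losses not compound
over the horizon?
\item A learned representation is accurate only where there were data. Why can
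it be trusted along the new policies that it is used to compute?
\end{enumerate}

We study these questions in the \emph{Low-Rank MDP} model \citep{flambe}, whose
transition densities have the form $\mu^\star_{h+1}(x')^\top\phi^\star_h(x,a)$
with both factors unknown. A \emph{model-free} learner is given only a class
$\Phi$ containing the maps $\phi^\star_h$. The main theorem of
\citet[Theorem 3.2]{mbfr} asserts that in this setting their algorithm \vox{}
returns, with probability $1-\delta$, a $(\frac1{8Ad},\veps)$-policy cover for
every layer after
\begin{equation}\label{eq:target}
\Ot\big(A^2d^{13}H^6(d+\log(|\Phi|/\delta))/\veps^2\big)
\end{equation}
episodes. Their proof answers the first question by passing to an extended MDP
with a recursively truncated policy class, and transferring the result back.
It has a gap at the second.

\paragraph{Contributions.}
We prove this guarantee under the same assumptions, with the same oracles, and
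with slightly better bounds (Theorem~\ref{thm:main}). For the first question,
we stop a trajectory when it enters a state that the algorithm's own output
covers poorly. Change of measure up to that time then holds by definition.
For the second, we test each candidate representation on the policies that it
produces. Table~\ref{tab:compare} compares the two proofs. The only outside
facts we use are textbook inequalities and the size of a net for a Euclidean
ball.

\paragraph{Organization.}
Section~\ref{sec:setting} fixes the model, Section~\ref{sec:main} presents the
algorithm and its guarantee, and Section~\ref{sec:discussion} concludes. All
proofs are in the appendix.

\paragraph{Comparison to the original statement.}
The original theorem names a specific algorithm, and \emph{for that algorithm,
as printed, it is false} (Proposition~\ref{prop:counter}). We therefore prove
its conclusions for a repaired algorithm, \alg{}. The repair is to interleave
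the spanner computation with the iterations of representation learning. We
also shorten the spanner routine and reset the sample sizes. Throughout,
\vox{} means the algorithm in the latest arXiv version of \citet{mbfr}. Our
counterexample does not concern their conference version, which assumes
reachability, or their intermediate version, which uses optimal designs and
has a larger sample complexity.

\begin{table}[ht]
\centering\small
\caption{The original analysis and the present one.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & \citet{mbfr} & This paper\\
\midrule
Rare states & extended MDP, truncated policy classes & one stopping rule\\
Layers & induction on relative policy covers & no coverage hypothesis\\
Spanner & two phases, triangular change of basis & one phase, Lemma~\ref{lem:exchange}\\
Representation & determinant argument, lemma of \citet{modi} & Lemma~\ref{lem:exchange} again\\
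Cover constant & $1/(8Ad)$ (claimed) & $1/(3Ad)$\\
Episodes & the bound \eqref{eq:target} (claimed) & smaller by a factor $d$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setting}\label{sec:setting}

The model, the assumptions and the objective are those of \citet{mbfr}.

\subsection{Low-Rank MDP Model}

The state space is a disjoint union of layers $\cX_1,\dots,\cX_H$ and carries a
$\sigma$-finite measure $\nu$. The action set $\cA$ has $A$ elements. The state
$x_1$ has a fixed law, and given $(x_h,a_h)$ the next state has $\nu$-density
\[
T_h(x\mid x_h,a_h)=\mu^\star_{h+1}(x)^\top\phi^\star_h(x_h,a_h)\ge0,
\qquad x\in\cX_{h+1},
\]
where $\mu^\star_{h+1}$ and $\phi^\star_h$ take values in $\R^d$.

\paragraph{Policies and occupancy measures.}
Policies are Markov and may be randomized, and $\pi_{\rm unif}$ picks actions
uniformly. We write $\E^\pi$ for expectation over a trajectory of $\pi$. Inside
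an expectation, a function on $\cX_t\times\cA$ written without arguments is
evaluated at $(x_t,a_t)$. For $t\ge2$, the density of $x_t$ is
$d^\pi(x)=\mu^\star_t(x)^\top\E^\pi[\phi^\star_{t-1}]$.

\subsection{Online Reinforcement Learning and Reward-Free Exploration}

In each episode the learner runs a policy and sees the trajectory. Its goal is
the following.

\begin{definition}[Policy cover]\label{def:cover}
A collection $\Psi$ of policies is an $(\alpha,\veps)$-policy cover for layer
$t$ if $\max_{\pi\in\Psi}d^\pi(x)\ge\alpha\sup_\pi d^\pi(x)$ for every
$x\in\cX_t$ with $\sup_\pi d^\pi(x)\ge\veps\|\mu^\star_t(x)\|$.
\end{definition}

Any nonempty collection covers layer $1$, where all policies have the same law.

\begin{assumption}[Realizability and normalization]\label{ass:main}
The learner knows a finite class $\Phi$ that contains every $\phi^\star_h$, and
$\|\phi(x,a)\|\le1$ for all $\phi\in\Phi$ and all $(x,a)$. Moreover,
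$\|\int g\,\mu^\star_t\dd\nu\|\le\sqrt d$ for all $t$ and all measurable
$g:\cX_t\to[0,1]$.
\end{assumption}

\paragraph{Additional preliminaries.}
Let $\cB(r)$ be the Euclidean ball of radius $r$ in $\R^d$, let
$e_1,\dots,e_d$ be the standard basis, and let $[z]_+=\max(z,0)$. We use the
same discriminator and regression classes as \vox{}:
\[
\cF=\{x\mapsto\max_a\theta^\top\phi(x,a):\phi\in\Phi,\ \theta\in\cB(1)\},
\qquad
\cG=\{\phi^\top w:\phi\in\Phi,\ w\in\cB(2\sqrt d)\}.
\]
For $f:\cX_{h+1}\to[-1,1]$, put $\cT f(x,a)=\E[f(x_{h+1})\mid x_h=x,a_h=a]$.
Splitting $f$ into its positive and negative parts shows that
\begin{equation}\label{eq:backup}
\cT f=(\phi^\star_h)^\top w_f\in\cG,
\qquad\text{where}\quad w_f=\int f\,\mu^\star_{h+1}\dd\nu\in\cB(2\sqrt d).
\end{equation}
To \emph{roll in} with a finite list $\Lambda$ of policies is to run a uniformly
chosen entry, and $\E^\Lambda$ is the corresponding expectation. For
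$g:\cX_t\times\cA\to\R$, let
$\|g\|_\Lambda^2=\E^\Lambda[\frac1A\sum_ag(x_t,a)^2]$.

\section{\alg{}: Algorithm and Main Results}\label{sec:main}

\subsection{Challenges and Related Work}\label{sec:related}

At layer $h$, \vox{} learns a feature map $\phi$ on data from its current cover
$\Psi\ind h$, using the minimax procedure \replearn{} of \citet{modi} (see also
\citealp{briee}). It then computes policies $\pi_1,\dots,\pi_d$ that induce a
barycentric spanner \citep{ak} for $\phi$, and takes them as the cover for
layer $h+2$. To conclude that the $\pi_i$ really go where $\phi$ says they go,
one needs $\phi$ to be accurate under each $\pi_i$. In Appendix G.5 of
\citet{mbfr}, this accuracy is derived for the members of $\Psi\ind h$ and for
a truncated comparator, and is then applied to the $\pi_i$, which need be
neither. A policy $\pi_i$ may visit a state that $\Psi\ind h$ neglects. There,
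$\phi$ can imitate a more important state, which the new cover then neglects
in turn. Appendix~\ref{app:counter} shows that the neglected mass can double
every two layers.

Several earlier ideas enter our treatment. \citet{gmr} deal with learned
policies that leave the covered region by adding them to a backup cover and
repeating; see also \citet{rf}. As we recall it, the optimal-design version of
\citet{mbfr} also refits the representation on data from new policies. We do
not claim the idea of refitting. What we show is that it can share the
$\Ot(d)$ iterations that \replearn{} already needs, and so preserves the rate.

Our stopping rule descends from the truncation arguments of \citet{musik} and
\citet{mbfr}. Truncating relative to the data or to the algorithm's output
appears in the clipped occupancies of \citet{hcj} and in the benchmark policy
class of \citet{afk}, and \citet{vk} use stopped occupancies for off-policy
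evaluation. From \citet{mbfr} we keep the layerwise design, the rewards
$[\theta^\top\phi]_+$, the perturbation of spanner vectors in the query
direction, and the use of a determinant to count discriminators. Much sharper
rates are known for reward-based learning with a class of transition models
\citep{hc}, which a model-free learner does not have.

\subsection{The \alg{} Algorithm}

\alg{} is given in Algorithm~\ref{alg:main}. At each layer it runs $K$ rounds.
A round fits a feature map to all earlier discriminators on all earlier data
from that layer, computes a spanner for this map, and searches for a new
discriminator on data that include the spanner's own trajectories. The round
with the best test result is kept.

\begin{algorithm}[ht]
\caption{\alg{}}\label{alg:main}
\begin{algorithmic}[1]
\State Let $\Psi\ind1$ and $\Psi\ind2$ each consist of $d$ copies of $\pi_{\rm unif}$.
\For{$h=1,\dots,H-2$}
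\For{$k=1,\dots,K$}
\State \textbf{Fit.} Choose (arbitrarily if $k=1$)
\[
\phi_k\in\argmin_{\phi\in\Phi}\ \min_{w_1,\dots,w_{k-1}\in\cB(2\sqrt d)}\
\sum_{i,j<k}L_i(\phi^\top w_j,f_j).
\]
\State \textbf{Span.} Set $\Pi_k=\spanner(h,\phi_k)$. Let $\Lambda_k$ list the $2d$ entries of $\Psi\ind h$ and $\Pi_k$.
\State \textbf{Sample.} Draw $d^2n$ triples $(x_h,a_h,x_{h+1})$, rolling in with $\Lambda_k$ and taking $a_h$ uniformly.
\State Let $L_k(g,f)$ be the average of $(g(x_h,a_h)-f(x_{h+1}))^2$ over these triples.
\State \textbf{Test.} Choose $f_k\in\argmax_{f\in\cF}\Delta_k(f)$, where
\[
\Delta_k(f)=\min_{w\in\cB(3d^{3/2})}L_k(\phi_k^\top w,f)-\min_{g\in\cG}L_k(g,f).
\]
\EndFor
\State Set $\Psi\ind{h+2}=\Pi_{k^\star}$, where $k^\star\in\argmin_k\Delta_k(f_k)$.
\EndFor
\State \Return $\Psi\ind1,\dots,\Psi\ind H$.
\end{algorithmic}
\end{algorithm}

\paragraph{Barycentric spanners.}
The routine \spanner{} (Algorithm~\ref{alg:spanner}) applies the exchange rule
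of \citet{ak}, starting from a very small basis.

\begin{definition}[Exchange basis]
An \emph{exchange basis of scale $\lambda>0$} is a list $b_1,\dots,b_d$,
initially $b_i=\lambda e_i$, that is updated as follows. When a vector
$v=\sum_i\beta_ib_i$ is \emph{offered}, it is \emph{rejected} if
$\max_i|\beta_i|\le3/2$. Otherwise it is \emph{accepted}, and replaces one
$b_i$ with $|\beta_i|>3/2$.
\end{definition}

\begin{algorithm}[ht]
\caption{$\spanner(h,\phi)$}\label{alg:spanner}
\begin{algorithmic}[1]
\State Start an exchange basis $b_1,\dots,b_d$ of scale $\gamma$, and set $\pi_1=\dots=\pi_d=\pi_{\rm unif}$.
\For{each $i\le d$ and each of the two unit vectors $\theta$ orthogonal to $\{b_j:j\ne i\}$}
\State Set $\pi_\theta=\psdp(h,[\theta^\top\phi]_+)$.
\State Let $\hat v_\theta$ be the average of $\phi(x_h,a_h)\mathbf 1\{\theta^\top\phi(x_h,a_h)\ge0\}$ over $n$ episodes of $\pi_\theta$.
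\State Offer $\hat v_\theta+2\gamma\theta$. If it replaces some $b_\ell$, set $\pi_\ell=\pi_\theta$ and restart the loop.
\EndFor
\State \Return $(\pi_1,\dots,\pi_d)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Policy optimization.}
For a reward $r:\cX_h\times\cA\to[0,1]$, the routine $\psdp(h,r)$ of
\citet{psdp} sets $\hat Q_h=r$ and then does the following for
$t=h-1,\dots,1$. It draws $n$ episodes that roll in with $\Psi\ind t$, take
$a_t$ uniformly, and act greedily for $\hat Q_{t+1},\dots,\hat Q_h$ afterwards.
It lets $\hat Q_t\in\cG$ be a least-squares fit of $r(x_h,a_h)$ on $(x_t,a_t)$.
The returned policy is greedy for $\hat Q_t$ at each layer $t\le h$, and is
\emph{uniform after layer $h$}. Ties are broken in a fixed order.

\paragraph{Parameters.}
The coverage error per layer $\eta$, the planning error $\gamma$ and the
representation error $\xi$ are
\[
\eta=\frac{\veps}{12Hd},\qquad
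\gamma=\frac{\eta}{30d^{5/2}},\qquad
\xi=\frac{\eta}{12Ad}.
\]
With $\lambda=\xi^2/(256d^4)$, the number of rounds and the statistical
tolerance are
\[
K=2+\Big\lceil2d\log_{3/2}\frac{2\sqrt d}{\lambda}\Big\rceil,\qquad
\zeta=\min\Big\{\frac{\gamma^2}{24A^2H^2d},\ \frac{\xi^2}{54dK^2}\Big\}.
\]
Finally, let $N=2dH^2K(1+d\log_{3/2}(2/\gamma))$. For a sufficiently large
absolute constant $c$, let $n$ be the least positive integer with
\begin{equation}\label{eq:n}
c\,d\,\big(d\log(2dn)+\log(N|\Phi|/\delta)\big)\le n\zeta.
\end{equation}

\subsection{Main Guarantee for \alg{}}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\veps,\delta\in(0,1)$, and let Assumption~\ref{ass:main} hold. With
probability at least $1-\delta$, for every layer $t$ the $d$ policies
$\Psi\ind t$ returned by \alg{} form a $(\frac1{3Ad},\veps)$-policy cover, and
in particular a $(\frac1{8Ad},\veps)$-policy cover. The number of episodes is
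always at most
\[
\Ot\big(A^2d^{12}H^6(d+\log(|\Phi|/\delta))/\veps^2\big).
\]
\end{theorem}

The next result explains why the algorithm had to change. It plays no part in
the proof of Theorem~\ref{thm:main}. Here $\mathfrak c$ is the multiplier of
the sample sizes in \vox{}.

\begin{proposition}[The printed algorithm can fail]\label{prop:counter}
Fix $\veps,\delta\in(0,1)$, and let $\mathfrak c\ge1$ be polylogarithmic in the
problem parameters. There are tabular instances satisfying
Assumption~\ref{ass:main}, with $|\Phi|=2$, $H\to\infty$ and $A,d=O(\log H)$,
that have the following property. For an admissible choice of the initial
feature map in \replearn{} and of tie-breaking, with probability $1-o(1)$,
\vox{} either exceeds the bound \eqref{eq:target} or returns, for some layer,
a set that is not an $(\alpha,\veps)$-policy cover for any $\alpha>0$.
\end{proposition}

\paragraph{Efficiency.}
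The Fit step is the feature selection problem of \replearn{} on the pooled
data. The Test step is its discriminator problem, with the same classes and
radii as in \vox{}. Each is solved $\Ot(Hd)$ times. The remaining work consists
of $\Ot(H^2d^3)$ regressions over $\cG$ and polynomial-time computation.

\paragraph{Analysis and proof techniques.}
Fix $x\in\cX_{h+2}$. The best density with which $x$ can be reached from a
state of layer $h+1$ is proportional to a nonnegative $f\in\cF$. The proof is
the chain
\[
\E^\pi[I_h\,\cT f]\ \approx\ \E^\pi[I_h\,\phi^\top w]
\ \lesssim\ \tfrac32\sum_{i}\E^{\pi_i}|\phi^\top w|
\ \approx\ \tfrac32\sum_i\E^{\pi_i}[\cT f],
\]
where $I_h$ indicates that the trajectory of the comparator $\pi$ has not been
stopped. The middle step is the spanner property. The outer steps use the
accuracy of $\phi$ on the two halves of $\Lambda_{k^\star}$. No step involves
the probability of being stopped, so the losses of different layers simply
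add.

\section{Discussion}\label{sec:discussion}

Stopping lets us ignore rare states when they are visited by a comparator. It
gives no such licence for the learner's own policies, and there a test takes
its place. Two questions remain. Our counterexample uses the printed sample
sizes to start its induction, so it does not rule out every retuning of
\vox{}. Also, the dependence on $d$ is still far from that of model-based
methods.

\appendix

\section{Organization of the Appendix}

Appendix~\ref{app:tools} sets up the tools.
Appendices~\ref{app:psdp}--\ref{app:rep} prove one lemma for each component of
the algorithm, and Appendix~\ref{app:main} combines them into
Theorem~\ref{thm:main}. Appendix~\ref{app:counter} contains the counterexample
and can be read separately.

\section{Analysis Tools: Exchanges, Concentration, and Stopping}\label{app:tools}

\subsection{Exchange Bases}

\begin{lemma}\label{lem:exchange}
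An exchange basis of scale $\lambda$ remains a basis. If all offered vectors
lie in $\cB(M)$, where $M\ge\lambda$, then at most $d\log_{3/2}(M/\lambda)$ of
them are accepted.
\end{lemma}

\begin{proof}
The quantity $|\det(b_1,\dots,b_d)|$ starts at $\lambda^d$, is multiplied by
$|\beta_i|>3/2$ at each acceptance, and is at most $\prod_i\|b_i\|\le M^d$ by
Hadamard's inequality.
\end{proof}

The vectors offered in \spanner{} lie in $\cB(2)$, so its loop is started at
most $1+d\log_{3/2}(2/\gamma)$ times. Each pass tries at most $2d$ directions,
and each direction uses $h$ batches of $n$ episodes. Hence \alg{} draws at most
$N$ batches in all, including the at most $HK$ test batches of size $d^2n$.

\subsection{Concentration}

In a call to \psdp{} with output $\hat\pi$, write
$Q_t(x,a)=\E^{\hat\pi}[r(x_h,a_h)\mid x_t=x,a_t=a]$ and
$V_t(x)=Q_t(x,\hat\pi(x))\in[0,1]$. Then $Q_h=\hat Q_h$, and
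$Q_t=\cT V_{t+1}\in\cG$ for $t<h$. We abbreviate $\|\cdot\|_{\Lambda_k}$ to
$\|\cdot\|_{(k)}$.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, the following hold throughout the run.
\begin{itemize}
\item[(a)] In every round, for all $f\in\cF$ and all $g=\phi^\top w$ with
$\phi\in\Phi$ and $w\in\cB(3d^{3/2})$,
\[
\tfrac12\|g-\cT f\|_{(k)}^2-\zeta\ \le\ L_k(g,f)-L_k(\cT f,f)
\ \le\ \tfrac32\|g-\cT f\|_{(k)}^2+\zeta.
\]
\item[(b)] In every call to \psdp{}, $\|\hat Q_t-Q_t\|^2_{\Psi\ind t}\le2\zeta$ for all $t\le h$.
\item[(c)] Every $\hat v_\theta$ is within distance $\gamma$ of
$v_\theta=\E^{\pi_\theta}[\phi\,\mathbf 1\{\theta^\top\phi\ge0\}]$.
\end{itemize}
\end{lemma}

\begin{proof}
Given the past, each batch is i.i.d. It therefore suffices to prove the claim
for one batch, of size $m$ say, with failure probability $\delta/N$.

Let $y\in[-1,1]$ be a response with conditional mean $g^\star(x,a)$, and let
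$|g|\le B$, where $B\ge1$. The excess loss
$Z=(g-y)^2-(g^\star-y)^2=(g-g^\star)(g+g^\star-2y)$ satisfies
\[
\E Z=\E(g-g^\star)^2,\qquad |Z|\le8B^2,\qquad \E Z^2\le16B^2\,\E Z.
\]
By Bernstein's inequality, with probability at least $1-2e^{-s}$ its sample
mean $\bar Z$ obeys
\begin{equation}\label{eq:bernstein}
|\bar Z-\E Z|\le\sqrt{32B^2\,\E Z\cdot s/m}+11B^2s/m
\le\tfrac12\E Z+27B^2s/m.
\end{equation}
Take a union bound over the feature maps and over $(1/m)$-nets for the vector
$w$ defining $g$ and, in (a), the vector $\theta$ defining $f$. Such a net of
$\cB(r)$ needs at most $(1+2rm)^d$ points. Rounding to the nets moves $g$, $f$
and $\cT f$ by at most $1/m$, and hence moves $Z$ by $O(B/m)$. Thus
\eqref{eq:bernstein} holds uniformly, with its last term replaced by
\[
O\Big(\frac{B^2}{m}\big(d\log(2dn)+\log(N|\Phi|/\delta)\big)\Big).
\]
In (a) we have $B=3d^{3/2}$ and $m=d^2n$. In (b) we have $B=2\sqrt d$ and
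$m=n$. In both cases this term is at most $\zeta$ by \eqref{eq:n}. This proves
(a). It also proves (b), because $Q_t\in\cG$ forces $\bar Z\le0$ for the
least-squares solution. Finally, Hoeffding's inequality in each coordinate
gives $\|\hat v_\theta-v_\theta\|^2\le2d\log(2dN/\delta)/n\le\zeta\le\gamma^2$.
\end{proof}

\emph{From here to the end of Appendix~\ref{app:main}, we fix a run on which
(a)--(c) hold.} All expectations are over a fresh trajectory.

\subsection{Stopped Trajectories}

For $t\ge2$, let $\rho_t=\frac1d\sum_{\pi\in\Psi\ind t}d^\pi$ be the density
of $x_t$ when we roll in with $\Psi\ind t$. Set $I_1=1$, and define
successively for $t=2,\dots,H$
\[
\bar d_t(x)=\sup_\pi\E^\pi\big[I_{t-1}\,T_{t-1}(x\mid x_{t-1},a_{t-1})\big],
\qquad
I_t=I_{t-1}\cdot\mathbf 1\{\bar d_t(x_t)\le3Ad\,\rho_t(x_t)\}.
\]
Thus $\bar d_t(x)$ is the largest density with which a trajectory that has not
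yet been stopped can arrive at $x$. It is the support function of a subset of
$\cB(1)$ evaluated at $\mu^\star_t(x)$, so it is finite and measurable.

\begin{lemma}[Change of measure]\label{lem:change}
For every policy $\pi$, layer $t$, and $g:\cX_t\times\cA\to\R$,
\[
\E^\pi\big[I_t\max_a|g(x_t,a)|\big]\le A\sqrt{3d}\,\|g\|_{\Psi\ind t}.
\]
\end{lemma}

\begin{proof}
The law of $x_t$ under $\pi$, restricted to the event $I_t=1$, is at most $3Ad$
times its law under $\Psi\ind t$. This is the definition of $I_t$ for $t\ge2$,
and is trivial for $t=1$. By Jensen's inequality, the square of the left side
is therefore at most $3Ad\,\E^{\Psi\ind t}[\sum_ag(x_t,a)^2]$.
\end{proof}

\section{Guarantee for \psdp{}}\label{app:psdp}

\begin{lemma}\label{lem:psdp}
Every output $\hat\pi=\psdp(h,r)$ satisfies
$\E^\pi[I_h\,r]\le\E^{\hat\pi}[r]+\gamma$ for all policies $\pi$.
\end{lemma}

\begin{proof}
Since $\hat\pi$ is greedy for $\hat Q_t$, we have
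$Q_t(x,a)\le V_t(x)+2\max_{a'}|\hat Q_t-Q_t|(x,a')$. By
Lemmas~\ref{lem:change} and~\ref{lem:conc}(b),
\[
\E^\pi[I_tQ_t]\le\E^\pi[I_tV_t(x_t)]+2A\sqrt{6d\zeta}
\le\E^\pi[I_tV_t(x_t)]+\gamma/H.
\]
For $t\ge2$, the facts $V_t\ge0$ and $I_t\le I_{t-1}$ give
$\E^\pi[I_tV_t(x_t)]\le\E^\pi[I_{t-1}Q_{t-1}]$. Iterate from $t=h$, where
$Q_h=r$, down to $t=1$, where $\E[V_1(x_1)]=\E^{\hat\pi}[r]$.
\end{proof}

\section{Guarantee for \spanner{}}\label{app:spanner}

\begin{lemma}\label{lem:spanner}
Every output $(\pi_1,\dots,\pi_d)=\spanner(h,\phi)$ satisfies, for all policies
$\pi$ and all $w\in\R^d$,
\[
\E^\pi[I_h\,\phi^\top w]\le\tfrac32\sum_{i=1}^d\E^{\pi_i}|\phi^\top w|+5d\gamma\|w\|,
\]
where $\phi$ is evaluated at $(x_h,a_h)$.
\end{lemma}

\begin{proof}
Expand $v=\E^\pi[I_h\phi]$ in the final basis as $\sum_i\beta_ib_i$. Let
$\theta$ be either unit vector orthogonal to $\{b_j:j\ne i\}$. By
Lemma~\ref{lem:psdp}, Lemma~\ref{lem:conc}(c), and the rejection of the vector
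offered for $\theta$ in the last pass,
\[
\theta^\top v\le\E^\pi\big[I_h[\theta^\top\phi]_+\big]
\le\theta^\top v_\theta+\gamma
\le\theta^\top(\hat v_\theta+2\gamma\theta)
\le\tfrac32|\theta^\top b_i|.
\]
Since $\theta^\top v=\beta_i\theta^\top b_i$ and both signs of $\theta$ are
allowed, $|\beta_i|\le3/2$. Each $b_i$ either equals $\gamma e_i$ or is within
$3\gamma$ of $\E^{\pi_i}[\phi\,\mathbf 1\{\vartheta^\top\phi\ge0\}]$ for some
$\vartheta$. In both cases
$|w^\top b_i|\le\E^{\pi_i}|\phi^\top w|+3\gamma\|w\|$. Insert this into
$w^\top v\le\frac32\sum_i|w^\top b_i|$.
\end{proof}

\section{Guarantee for Representation Learning}\label{app:rep}

Both a discriminator and a roll-in distribution are described by an unknown
vector in $\R^d$. We find a round in which both vectors are small combinations
of earlier ones. The fitted map must pass the test in that round.

\begin{lemma}\label{lem:rep}
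At each layer $h\le H-2$, for every $f\in\cF$ there is $w\in\cB(3d^{3/2})$
with $\|\phi_{k^\star}^\top w-\cT f\|_{(k^\star)}\le\xi$.
\end{lemma}

\begin{proof}
Let $\err_k(f)=\min_{w\in\cB(3d^{3/2})}\|\phi_k^\top w-\cT f\|_{(k)}^2$. By
Lemma~\ref{lem:conc}(a) and \eqref{eq:backup}, the difference
$\min_{g\in\cG}L_k(g,f)-L_k(\cT f,f)$ lies in $[-\zeta,0]$, and so
\[
\tfrac12\err_k(f)-\zeta\le\Delta_k(f)\le\tfrac32\err_k(f)+2\zeta.
\]
It suffices to find one round with $\err_k(f_k)\le\xi^2/4$. Indeed,
$\Delta_{k^\star}(f)\le\Delta_{k^\star}(f_{k^\star})\le\Delta_k(f_k)$ then
yields $\err_{k^\star}(f)\le\frac34\xi^2+6\zeta\le\xi^2$ for all $f\in\cF$.

\emph{Choosing the round.} Let $u_k=\E^{\Lambda_k}[\phi^\star_{h-1}]$, or
$u_k=0$ if $h=1$. Offer $u_1,\dots,u_K$ to one exchange basis of scale
$\lambda$, and $w_{f_1},\dots,w_{f_K}$ to another. All these vectors lie in
$\cB(2\sqrt d)$. By Lemma~\ref{lem:exchange} and the choice of $K$, there is a
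round $k\ge2$ in which both $u_k$ and $w_{f_k}$ are rejected. Fix it.

\emph{Old discriminators, old data.} Let $\hat w_1,\dots,\hat w_{k-1}$ be the
minimizing weights in the Fit step of round $k$, and put
$g_j=\phi_k^\top\hat w_j-\cT f_j$, so that $|g_j|\le3\sqrt d$. The choice
$(\phi^\star_h,w_{f_1},\dots,w_{f_{k-1}})$ was feasible in that step. Summing
the lower bound of Lemma~\ref{lem:conc}(a) therefore gives
\begin{equation}\label{eq:fit}
\sum_{i,j<k}\|g_j\|_{(i)}^2\le2K^2\zeta.
\end{equation}

\emph{Old discriminators, new data.} We claim that for each $j<k$,
\begin{equation}\label{eq:transfer}
\|g_j\|_{(k)}^2\le\tfrac32\sum_{i<k}\|g_j\|_{(i)}^2+14d^2\lambda.
\end{equation}
If $h=1$, all these norms coincide and the claim is clear. Otherwise
$\|g_j\|_{(i)}^2=u_i^\top z$ for every $i$, where
$z=\int\frac1A\sum_ag_j(x,a)^2\mu^\star_h(x)\dd\nu(x)$.
Assumption~\ref{ass:main} gives $\|z\|_1\le\sqrt d\,\|z\|\le9d^2$. Since $u_k$
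was rejected, it is a combination, with coefficients in $[-\frac32,\frac32]$,
of the earlier $u_i$ and the vectors $\lambda e_\ell$. Taking the inner product
with $z$ proves \eqref{eq:transfer}.

\emph{The new discriminator.} Since $w_{f_k}$ was rejected, it is a combination
of $d$ vectors with coefficients in $[-\frac32,\frac32]$:
\[
w_{f_k}=\sum_{j\in J}\beta_jw_{f_j}+\sum_{\ell\in J'}\beta'_\ell\,\lambda e_\ell,
\qquad J\subseteq\{1,\dots,k-1\},\quad |J|+|J'|=d.
\]
Take $w=\sum_{j\in J}\beta_j\hat w_j\in\cB(3d^{3/2})$. Then
$\phi_k^\top w-\cT f_k=\sum_{J}\beta_jg_j-\sum_{J'}\beta'_\ell\,\lambda e_\ell^\top\phi^\star_h$.
By Cauchy--Schwarz, \eqref{eq:transfer} and \eqref{eq:fit},
\[
\err_k(f_k)\le\frac{9d}4\Big(\sum_{j\in J}\|g_j\|_{(k)}^2+|J'|\lambda^2\Big)
\le\frac{9d}4\big(3K^2\zeta+14d^3\lambda\big)\le\frac{\xi^2}8+\frac{\xi^2}8.
\qedhere
\]
\end{proof}

\section{Analysis: Proof of Theorem~\ref{thm:main}}\label{app:main}

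\paragraph{Step 1: Stopped trajectories are covered.}
We show that for all $t\ge2$ and $x\in\cX_t$,
\begin{equation}\label{eq:onestep}
\bar d_t(x)\le\tfrac32Ad\,\rho_t(x)+\eta\|\mu^\star_t(x)\|.
\end{equation}
For $t=2$ we have $\bar d_2\le A\rho_2$, because $\Psi\ind2$ acts uniformly.
Let $t=h+2$. We may assume $\mu^\star_t(x)\ne0$, since otherwise
$\bar d_t(x)=0$. Write $\Psi\ind t=(\pi_1,\dots,\pi_d)$, let
$\phi=\phi_{k^\star}$ be the map that produced it, and set
\[
f(y)=\max_a\frac{T_{h+1}(x\mid y,a)}{\|\mu^\star_t(x)\|},\qquad y\in\cX_{h+1}.
\]
Then $f\in\cF$ and $f\ge0$. Since $I_{h+1}\le I_h$, and each $\pi_i$ is uniform
at layer $h+1$,
\begin{equation}\label{eq:ends}
\bar d_t(x)\le\|\mu^\star_t(x)\|\sup_\pi\E^\pi[I_h\,\cT f],
\qquad
\|\mu^\star_t(x)\|\sum_i\E^{\pi_i}[\cT f]\le Ad\,\rho_t(x).
\end{equation}
Take $w$ from Lemma~\ref{lem:rep} and put $g=\phi^\top w-\cT f$. The list
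$\Lambda_{k^\star}$ consists of the $d$ entries of $\Psi\ind h$ and of
$\pi_1,\dots,\pi_d$. Its first half gives $\|g\|_{\Psi\ind h}\le\sqrt2\,\xi$,
so that $\E^\pi[I_h|g|]\le3Ad\xi$ by Lemma~\ref{lem:change}. Its second half
gives
\[
\sum_i\E^{\pi_i}|g|\le2d\,\E^{\Lambda_{k^\star}}\Big[\sum_a|g(x_h,a)|\Big]\le2Ad\xi.
\]
Combining these bounds with Lemma~\ref{lem:spanner} and $\cT f\ge0$, we get for
every $\pi$
\begin{align*}
\E^\pi[I_h\,\cT f]
&\le\E^\pi[I_h\,\phi^\top w]+3Ad\xi\\
&\le\tfrac32\sum_i\E^{\pi_i}|\phi^\top w|+15d^{5/2}\gamma+3Ad\xi\\
&\le\tfrac32\sum_i\E^{\pi_i}[\cT f]+15d^{5/2}\gamma+6Ad\xi.
\end{align*}
The last two terms sum to $\eta$, so \eqref{eq:ends} yields \eqref{eq:onestep}.

\paragraph{Step 2: Stopping is rare.}
For $z\in\R^d$, applying \eqref{eq:backup} to the sign of $z^\top\mu^\star_t$
gives $\int|z^\top\mu^\star_t|\dd\nu\le2\sqrt d\,\|z\|$. Averaging over a
standard Gaussian $z$ gives $\sqrt{2/\pi}\int\|\mu^\star_t\|\dd\nu\le2d$, and
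hence $\int\|\mu^\star_t\|\dd\nu\le3d$.

A trajectory is stopped at $x\in\cX_t$ only if $\bar d_t(x)>3Ad\,\rho_t(x)$. At
such a state, \eqref{eq:onestep} forces $\bar d_t(x)\le2\eta\|\mu^\star_t(x)\|$.
Integrating over these states shows that, for every $\pi$,
\[
\E^\pi[I_{t-1}-I_t]\le6d\eta.
\]

\paragraph{Step 3: The cover.}
Let $t\ge2$ and $x\in\cX_t$. Since $T_{t-1}(x\mid\cdot)\le\|\mu^\star_t(x)\|$,
Steps 1 and 2 give, for every $\pi$,
\[
d^\pi(x)\le\bar d_t(x)+\E^\pi[1-I_{t-1}]\,\|\mu^\star_t(x)\|
\le\tfrac32Ad\,\rho_t(x)+6Hd\eta\,\|\mu^\star_t(x)\|.
\]
Now $6Hd\eta=\veps/2$. If $\sup_\pi d^\pi(x)\ge\veps\|\mu^\star_t(x)\|$, the
last term is at most $\frac12\sup_\pi d^\pi(x)$, and therefore
\[
\sup_\pi d^\pi(x)\le3Ad\,\rho_t(x)\le3Ad\max_{\pi\in\Psi\ind t}d^\pi(x).
\]

\paragraph{Step 4: The number of episodes.}
By the count after Lemma~\ref{lem:exchange}, the algorithm uses at most
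$(N+HKd^2)n=\Ot(H^2d^3n)$ episodes. Since $K=\Ot(d)$, we have
$1/\zeta=\Ot(A^2H^2d^6/\eta^2)=\Ot(A^2H^4d^8/\veps^2)$. Hence \eqref{eq:n}
gives $n=\Ot(A^2H^4d^9(d+\log(|\Phi|/\delta))/\veps^2)$, and the stated bound
follows. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

In this section, $\Psi\ind h$ and \psdp{} refer to \vox{} as printed in
\citet{mbfr}. We use only the following features of that algorithm.
\begin{itemize}
\item[(i)] $\Psi\ind2=\{\pi_{\rm unif}\}$. At iteration $h$, \replearn{} draws
$n_{\rm rep}$ transitions at layer $h$ by rolling in with $\Psi\ind h$. It
starts from an arbitrary member of $\Phi$. It returns this map at once if
$\max_f\Delta(f)\le0$, where $\Delta$ is the statistic of our Test step on
these data.
\item[(ii)] Up to layer $h$, each member of $\Psi\ind{h+2}$ is an output of
\psdp{} for a reward $[\theta^\top\phi]_+$ at layer $h$, where $\|\theta\|=1$
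and $\phi$ is the map returned in (i). Its first action is greedy for a
least-squares fit over $\cG$ on $n_{\rm psdp}$ fresh episodes with a uniform
first action.
\item[(iii)] With $\eta_0=\veps/(4Hd^{3/2})$, the sample sizes are
\[
n_{\rm rep}=\mathfrak c\,\eta_0^{-2}A^2d^8\log(|\Phi|/\delta),\qquad
n_{\rm psdp}=\mathfrak c\,\eta_0^{-2}A^2d^8H^2(d+\log(|\Phi|/\delta)).
\]
\end{itemize}

\paragraph{The instance.}
Let $m$ be a large multiple of $3$. Put $H=2^{m/3}$, $\cA=\{1,\dots,m\}$ and
$d=m+1$, and index the coordinates by $0,\dots,m$. There is one initial state
$s$, and $\cX_t=\{s_{t,0},\dots,s_{t,m}\}$ for $t\ge2$. From $s$, action $j$
leads to $s_{2,j}$ with probability $p_j=2^{j-m}$, and otherwise to $s_{2,0}$.
Afterwards $s_{t,j}$ moves to $s_{t+1,j}$ under every action. With $\nu$ the
counting measure, a factorization is
\begin{gather*}
\phi^\star(s,j)=e_j,\qquad
\mu^\star_2(s_{2,j})=p_je_j\quad(j\ge1),\qquad
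\mu^\star_2(s_{2,0})=\sum_{j\ge1}(1-p_j)e_j,\\
\phi^\star(s_{t,j},a)=\mu^\star_{t+1}(s_{t+1,j})=e_j\quad(t\ge2,\ j\ge0).
\end{gather*}
For $0\le g\le1$, every coordinate of $\int g\mu^\star_t\dd\nu$ lies in
$[0,1]$, so the normalization holds. Let $\Phi=\{\phi^\star,\phi'\}$, where
$\phi'(s,j)=e_j$ and
\[
\phi'(s_{t,j},a)=
\begin{cases}
e_{j+1}&\text{if }t=2j\text{ and }1\le j<m,\\
e_j/4&\text{otherwise.}
\end{cases}
\]
Let \replearn{} start from $\phi'$, and break ties in favor of the smaller
action.

\paragraph{Two likely events.}
We have $p_1=2H^{-3}$, $n_{\rm rep}\le H^2\,\mathrm{poly}(m)$ and
$n_{\rm psdp}\ge H^4$. So with probability $1-o(1)$, the \replearn{} sample at
iteration $2$ does not contain $s_{2,1}$.

In the first-layer batch of a call to \psdp{}, let $\hat p_j$ be the fraction
of the episodes starting with action $j$ that reach $s_{2,j}$. Its numerator
and denominator are binomial, with means at least $H/m$. By the Chernoff
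bound, with probability $1-O(m)e^{-\Omega(H/m)}$ every action is tried and
$\hat p_j\in[\frac23p_j,\frac43p_j]$ for all $j$. This implies
\begin{equation}\label{eq:phat}
\hat p_j\le\hat p_{j+1}\le4\hat p_j\qquad(1\le j<m).
\end{equation}
With probability $1-o(1)$, this holds in each of the first $H^7$ calls. The
bound \eqref{eq:target} is $H^6\,\mathrm{poly}(m)=o(H^7)$ here, so a run that
respects it makes no further calls. Consider such a run on which both events
occur.

\paragraph{The neglected mass doubles.}
Suppose that $1\le j<m$ and that the \replearn{} sample at iteration $h=2j$
does not contain $s_{2j,j}$, as is the case for $j=1$. Every transition in this
sample goes from some $s_{h,i}$ with $\phi'=e_i/4$ to $s_{h+1,i}$. So each
$f\in\cF$ is fitted with zero loss by $w=(4f(s_{h+1,i}))_i$, whose norm is at
most $4\sqrt d\le3d^{3/2}$. By (i), \replearn{} returns $\phi'$.

Now take any call to \psdp{} at this iteration. Both maps in $\Phi$ equal $e_a$
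at $(s,a)$, so the fitted value $\hat Q_1(s,a)$ is the average reward observed
after action $a$. By \eqref{eq:phat}, whatever $\theta$ is,
\begin{align*}
\hat Q_1(s,j)&=\tfrac14(1-\hat p_j)[\theta_0]_++\hat p_j[\theta_{j+1}]_+\\
&\ge\tfrac14(1-\hat p_{j+1})[\theta_0]_++\tfrac14\hat p_{j+1}[\theta_{j+1}]_+
=\hat Q_1(s,j+1).
\end{align*}
By (ii), no member of $\Psi\ind{2j+2}$ starts with action $j+1$. Hence none
visits $s_{2j+2,j+1}$, and the hypothesis holds for $j+1$.

By induction, no member of $\Psi\ind{2m}$ visits $s_{2m,m}$. Yet action $m$
reaches this state with probability $1=\|\mu^\star_{2m}(s_{2m,m})\|$. Thus
$\Psi\ind{2m}$ is not an $(\alpha,\veps)$-policy cover for any $\alpha>0$. \qed

\end{document}
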